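\documentclass[journal]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite,algorithm,algpseudocode}

\newcommand{\defeq}{:=}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\mU}{\mathbf{U}}
\newcommand{\wtrue}{\overline{\mathbf{w}}}
\newcommand{\west}{\widehat{\mathbf{w}}}
\newcommand{\werr}{\widetilde{\mathbf{w}}}
\newcommand{\graph}{\mathcal{G}}
\newcommand{\nodes}{\mathcal{V}}
\newcommand{\edges}{\mathcal{E}}
\newcommand{\train}{\mathcal{M}}
\newcommand{\partition}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\bound}{\partial\mathcal{F}}
\newcommand{\inner}{\overline{\partial\mathcal{F}}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
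\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\cut}{cut}
\DeclareMathOperator*{\argmin}{arg\,min}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{Localized Linear Regression with a\\ Logarithmic Flow Margin}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Localized linear regression learns a weight vector of length $p$ for each node of a graph from at most one scalar label per node. The accuracy of its standard solver, the network Lasso (nLasso), is commonly explained by network flows from the cluster boundaries to the labeled nodes. We determine how large these flows must be. For nLasso, they may have to exceed the boundary weights by a factor of order $\sqrt{p}$. We show that a factor of order $\log p$ suffices, on every weighted graph with at most $e^{p}$ nodes, if the labels are first pooled along one multicommodity flow. This flow is computed without knowing the clusters. On planar graphs a constant factor suffices. The flow condition only has to survive the loss of $(1+\epsilon)p$ labels, which is optimal up to $\epsilon$, and recovery remains exact under a constant rate of salt-and-pepper noise. Conversely, no convex program built from residual losses and pairwise penalties succeeds on every graph with a factor $o(\log p)$. The same estimator also yields minimax bounds, in terms of cuts, for arbitrary weight vectors of bounded total variation.
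\end{abstract}

\section{Introduction}
\label{sec_intro}

Sensor readings, pixels and patient records often come with a graph that says which data points resemble each other. One linear model rarely fits all of such a dataset, while one data point is far too little for fitting a model of its own. Localized linear regression gives each node its own weight vector in $\mathbb{R}^{p}$ and lets the graph decide which of these vectors should agree. The network Lasso (nLasso) does so by penalizing their total variation \cite{Hallac,Yamada,JungTran}.

If a label reveals the entire signal value at its node, the accuracy of nLasso can be read off the graph. It suffices that the cluster boundaries can send to the labeled nodes a flow which exceeds the boundary weights by some factor \cite{When,WhenVector}. We call this factor the \emph{margin}.

In regression, a label reveals only one of $p$ directions. For this setting, Jung and Tran \cite{JungTran} bound the nLasso error under a network compatibility condition (NCC), which involves the features as well as the graph. They propose to certify the NCC by flows, and their experiment compares the margin with $\sqrt{p}$. However, the flow criteria they invoke concern fully observed signal values. These criteria do not carry over, since no amount of flow identifies a cluster having fewer than $p$ labels. This leaves open the question behind \cite{JungTran}: how many labels, and how much connectivity, does it take to learn high-dimensional local models?

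Later work treats other regimes. The bounds in \cite{GTV} compare total variation minimization with a cluster-wise oracle, under deterministic conditions on the local losses and the graph. Quadratic penalties are analyzed in \cite{Schnoor} for more than $p$ samples per node, and in \cite{Tyagi} for as little as one sample per node on graphs with a large spectral gap. The guarantees in \cite{Richards,LiLi} use sparse differences between models and several samples per node. For the complete graph, \cite{HandJoshi} proves exact recovery when the features of different clusters are well separated. We are not aware of an exact recovery guarantee for general graphs, with one label per node, whose margin grows more slowly than a power of $p$.

{\bf Contribution.} We modify nLasso so that each node fits a weighted pool of labels. The weights come from a linear program that sees only the graph and the training set. For independent features and $n\le e^{p}$ nodes, we prove the following.
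\begin{itemize}
\item Pooled nLasso recovers every clustered model, exactly and stably, if a flow with margin $O(\log p)$ survives the loss of any $(1+\epsilon)p$ labels. On planar graphs the margin is $O(1)$ (Theorem \ref{thm_main}).
\item Ordinary nLasso can fail at any margin below $\sqrt{p}/4$, however many labels are available (Proposition \ref{prop_nlasso}).
\item The order $\log p$ is optimal among all convex programs with residual losses and pairwise penalties, even if these are tailored to the features (Theorem \ref{thm_lower}).
\item For models that are not clustered, the minimax error is governed by the sparsest cut around a set with about $p$ labels (Theorem \ref{thm_minimax}).
\end{itemize}

Fitting a local model to the weighted labels of other data points is an old idea \cite{Cleveland}. The difficulty here is that the pools must be chosen before the clusters are known, so that some pools mix several clusters. Our main tool is an exchange argument (Lemma \ref{lem_exchange}), which shows that one choice of pools serves all partitions at the loss of a constant factor. This is similar in spirit to oblivious routing \cite{Racke}. The logarithm enters only when we pass from cuts to flows.

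{\bf Notation.} We write $\|\cdot\|$ for the Euclidean norm of a vector and for the spectral norm of a matrix, and $(a)_{+}\defeq\max\{a,0\}$. Logarithms are natural unless a base is shown. Given numbers $\nu_i$ on the nodes, $\nu(\cS)\defeq\sum_{i\in\cS}\nu_i$. The indicator of $\cS$ is $\mathcal{I}_{\cS}$. The map $\mathcal{T}^{(\lambda)}$ projects onto the centered ball of radius $\lambda$.

\section{Problem Formulation}
\label{sec_setup}

Let $\graph=(\nodes,\edges,\mathbf{A})$ be a connected undirected graph with $n$ nodes, edge weights $A_{ij}>0$ and degrees $d_i\defeq\sum_jA_{ij}$. The total weight of the edges with exactly one end in $\cS\subseteq\nodes$ is $\cut(\cS)$. On a training set $\train\subseteq\nodes$ of size $m$ we observe features $\vx^{(j)}\in\mathbb{R}^{p}$ and labels
\begin{equation}
\label{equ_model}
y^{(j)}=\ip{\vx^{(j)}}{\wtrue^{(j)}}+\varepsilon^{(j)},\qquad j\in\train .
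\end{equation}
The goal is to estimate $\wtrue^{(i)}\in\mathbb{R}^{p}$ for all $i\in\nodes$. The noise values $\varepsilon^{(j)}$ are arbitrary.

The graph and the training set are deterministic. The features are independent random vectors, not necessarily identically distributed. We assume that for some $\kappa\ge1$, every $j\in\train$ and every unit vector $\vv$, the variable $X=\ip{\vx^{(j)}}{\vv}$ satisfies
\begin{equation}
\label{equ_features}
\E\, e^{X^{2}/\kappa^{2}}\le2\quad\text{and has a density bounded by }\kappa .
\end{equation}
Standard Gaussian features satisfy \eqref{equ_features} with $\kappa=2$.

For a graph signal $\vw:\nodes\to\mathbb{R}^{p}$ and $\edges'\subseteq\edges$, let
\begin{equation*}
\|\vw\|_{\edges'}\defeq\sum_{\{i,j\}\in\edges'}A_{ij}\|\vw^{(i)}-\vw^{(j)}\| .
\end{equation*}
The total variation (TV) is $\|\vw\|_{\TV}\defeq\|\vw\|_{\edges}$. We use the same notation for scalar signals.

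A partition $\partition$ of $\nodes$ into clusters splits $\edges$ into the boundary $\bound$, whose edges join different clusters, and its complement $\inner$. We denote by $b_i$ the total weight of the boundary edges at node $i$. A signal is \emph{clustered according to} $\partition$ if it is constant on each cluster. We assume nothing about the number of clusters or the distances between their weight vectors.

\section{Network Lasso with Pooled Labels}
\label{sec_pooled}

The nLasso of \cite{JungTran} minimizes
\begin{equation}
\label{equ_nlasso}
\sum_{j\in\train}\big|y^{(j)}-\ip{\vx^{(j)}}{\vw^{(j)}}\big|+\lambda\|\vw\|_{\TV}.
\end{equation}
In high dimension, a single label is cheap to fit. Projecting $\wtrue^{(j)}$ onto the line through $\vx^{(j)}$ preserves the prediction and typically shortens the vector by a factor $\sqrt{p}$. We remove this shortcut by making a node fit more than $p$ labels at once, or none at all.

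A \emph{flow} assigns a weight $f_\gamma\ge0$ to each simple path $\gamma$ from a node $i\in\nodes$ to a labeled node $j\in\train$. For $i=j$ this is the path without edges. The flow is \emph{feasible} if the paths through each edge $e$ have total weight at most $A_e$. We write $q_{ij}(f)$ for the total weight of the paths from $i$ to $j$, and $\mu_i(f)\defeq\sum_jq_{ij}(f)$ for the \emph{supply} of node $i$.

Given an integer pool size $s\ge2$, we solve
\begin{equation}
\label{equ_lp}
\max_{f\text{ feasible}}\ \sum_{i\in\nodes}\Phi_i(f),\quad
\Phi_i(f)\defeq\mu_i(f)-s\max_{j}q_{ij}(f).
\end{equation}
This is a linear program, and it is bounded since $\Phi_i\le\sum_{j\ne i}q_{ij}\le d_i$. It has polynomial size when the paths starting at each node are encoded by edge flows. We fix one optimal flow $f$, without looking at features or labels, and abbreviate $q_{ij}\defeq q_{ij}(f)$ and $\mu_i\defeq\mu_i(f)$. Deleting all paths from $i$ cannot increase the objective. Hence $\Phi_i(f)\ge0$, that is,
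\begin{equation}
\label{equ_spread}
q_{ij}\le\mu_i/s\qquad\text{for all }i\in\nodes,\ j\in\train .
\end{equation}

The \emph{pooled nLasso} is the convex program
\begin{equation}
\label{equ_pooled}
\west\in\argmin_{\vw}\sum_{i,j}q_{ij}\big|y^{(j)}-\ip{\vx^{(j)}}{\vw^{(i)}}\big|+\lambda\|\vw\|_{\TV}.
\end{equation}
The pool of a node may consist largely of labels from other clusters. Feasibility of $f$ limits the total weight of such labels, and this allows the TV term to overrule them.

\section{Primal-Dual Method}
\label{sec_pd}

Once each node has received its pool, \eqref{equ_pooled} can be solved by passing messages along the edges, as is done for \eqref{equ_nlasso} in \cite{JungTran}. Its objective is the maximum of
\begin{equation*}
\sum_{i,j}q_{ij}z_{ij}\big(\ip{\vx^{(j)}}{\vw^{(i)}}-y^{(j)}\big)+\!\!\sum_{\{i,j\}\in\edges}\!\!A_{ij}\ip{\vu_{ij}}{\vw^{(i)}\!-\!\vw^{(j)}}
\end{equation*}
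over $|z_{ij}|\le1$ and $\|\vu_{ij}\|\le\lambda$, where $\vu_{ji}=-\vu_{ij}$. Alg.\ \ref{alg_pd} applies the method of \cite{PockChambolle} to this saddle-point problem. The dual step sizes are $1/q_{ij}$ and $1/(2A_{ij})$. The primal step sizes are
\begin{equation*}
\tau_i\defeq\frac{0.9}{d_i+\|\mathbf{Q}_i\|},\qquad \mathbf{Q}_i\defeq\sum_jq_{ij}\vx^{(j)}\big(\vx^{(j)}\big)^{T}.
\end{equation*}
The step size condition of \cite[Thm.\ 1]{PockChambolle} holds because
\begin{multline*}
\sum_{i,j}q_{ij}\ip{\vx^{(j)}}{\vw^{(i)}}^{2}+\frac12\sum_{\{i,j\}\in\edges}A_{ij}\|\vw^{(i)}-\vw^{(j)}\|^{2}\\
\le0.9\sum_i\|\vw^{(i)}\|^{2}/\tau_i .
\end{multline*}
The iterates therefore converge to a solution of \eqref{equ_pooled}.

\begin{algorithm}[t]
\caption{Pooled nLasso}\label{alg_pd}
\begin{algorithmic}[1]
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Output:}}
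\Require $\graph$, $\train$, $\{\vx^{(j)},y^{(j)}\}_{j\in\train}$, $s$, $\lambda$
\State solve \eqref{equ_lp}; send $(\vx^{(j)},y^{(j)})$ to each $i$ with $q_{ij}>0$
\State set all $\vw^{(i)}$, $z_{ij}$, $\vu_{ij}$ to zero
\Repeat
\State $\mathbf{g}_i\defeq\tau_i\big(\sum_jq_{ij}z_{ij}\vx^{(j)}+\sum_jA_{ij}\vu_{ij}\big)$ for all $i$
\State $\vv_i\defeq\vw^{(i)}-2\mathbf{g}_i$, then $\vw^{(i)}\defeq\vw^{(i)}-\mathbf{g}_i$, for all $i$
\State $z_{ij}\defeq\mathcal{T}^{(1)}\big(z_{ij}+\ip{\vx^{(j)}}{\vv_i}-y^{(j)}\big)$ if $q_{ij}>0$
\State $\vu_{ij}\defeq\mathcal{T}^{(\lambda)}\big(\vu_{ij}+(\vv_i-\vv_j)/2\big)$ for all edges
\Until the iterates have settled
\Ensure $\west\defeq\vw$
\end{algorithmic}
\end{algorithm}

Compared with nLasso, there are two extra costs. The program \eqref{equ_lp} has to be solved once, and labeled data points have to be sent to other nodes.

\section{Error Analysis for Pooled nLasso}
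\label{sec_analysis}

Our recovery condition involves only the graph, the partition and the training set. For a given integer $k\le m$, we call $\cS\subseteq\nodes$ \emph{light} if $|\cS\cap\train|<k$.

\begin{definition}
\label{def_resolve}
The training set \emph{resolves} $\partition$ with redundancy $k\le m$ and margin $L$ if
\begin{equation}
\label{equ_resolve}
\|\mathcal{I}_{\cS}\|_{\inner}\ge L\,b(\cS)\qquad\text{for every light }\cS .
\end{equation}
\end{definition}

Thus, a part of a cluster with few labels must be tied $L$ times more strongly to the rest of its cluster than to other clusters. The max-flow min-cut theorem gives an equivalent form. After any $k-1$ labels are discarded, all nodes $i$ can still simultaneously send $Lb_i$ units to the remaining labeled nodes, using only edges inside clusters. For $k=1$ this is the flow condition for scalar signals in \cite{When}, with no limit on what a labeled node absorbs.

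We also use a multicommodity version. A vector $\nu\in\mathbb{R}_{+}^{n}$ is \emph{$k$-routable} if some feasible flow $g$ has $\mu_i(g)=\nu_i$ and $q_{ij}(g)\le\nu_i/k$ for all $i,j$. This can be tested by a linear program of polynomial size.

\begin{lemma}
\label{lem_flowcut}
Let $k\le m$ and $\nu\in\mathbb{R}_{+}^{n}$. If $\nu(\cS)\le\cut(\cS)$ for every light $\cS$, then $\nu/\alpha$ is $k$-routable, where
\begin{equation}
\label{equ_alpha}
\alpha\defeq6+3\log(2k).
\end{equation}
If $\graph$ has no $K_h$ minor, $\alpha$ can be replaced by a constant depending only on $h$.
\end{lemma}

In what follows, $\alpha$ denotes either of these values. To express the error at the nodes, we define for $0<r\le m$
\begin{equation}
\label{equ_gamma}
\Gamma_r\defeq\max\big\{|\cS|/\cut(\cS):\ \cS\neq\emptyset,\ |\cS\cap\train|<r\big\},
\end{equation}
with $\max\emptyset\defeq0$. The reciprocal of $\Gamma_1$ is the label selection criterion of Guillory and Bilmes \cite{Guillory}. Our main result is the following.

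\begin{theorem}
\label{thm_main}
For $\delta\in(0,1)$ and $\kappa\ge1$ there are constants $\lambda,\eta,L_0,C>0$, depending only on $\delta$ and $\kappa$, with the following property. Let the integers $s$ and $k$ satisfy
\begin{equation}
\label{equ_sizes}
s\ge\max\{(1+\delta)p,\ \log n\},\qquad(1+\delta)s\le k\le m .
\end{equation}
Then, with probability at least $1-2e^{-2s}$ over the features, every solution of \eqref{equ_pooled} satisfies
\begin{multline}
\label{equ_main}
\|\west-\wtrue\|_{\TV}+\frac{1}{\alpha\Gamma_k}\sum_{i\in\nodes}\|\west^{(i)}-\wtrue^{(i)}\|\\
\le C\sum_{j\in\train\setminus\cO}d_j\,|\varepsilon^{(j)}| .
\end{multline}
This holds simultaneously for
\begin{enumerate}
\item all partitions $\partition$ that are resolved with redundancy $k$ and margin $L\ge L_0\alpha$, and more generally all partitions for which $L_0b$ is $k$-routable;
\item all $\wtrue$ clustered according to $\partition$, and all noise values;
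\item all sets $\cO\subseteq\train$ with $\sum_{j\in\cO}q_{ij}\le\eta\mu_i$ for every $i$.
\end{enumerate}
In particular, $\west=\wtrue$ if the noise vanishes outside $\cO$.
\end{theorem}

Fix $\epsilon>0$ and take $\delta$ small. For large $p$ and $n\le e^{p}$, Theorem \ref{thm_main} applies with redundancy at most $(1+\epsilon)p$ and margin $O(\log p)$. On planar graphs, with arbitrary edge weights, the margin does not depend on $p$. The same is true on every graph if the margin is measured by routability. This provides a flow certificate of the kind sought in \cite{JungTran}. Neither the pools nor $\lambda$ depend on the partition. The constants are not optimized, and our proof lets them grow exponentially in $1/\delta$.

No method works with redundancy $p-1$. Indeed, join two connected clusters, each with $p-1$ labels, by one edge of small weight. The margin can then be arbitrarily large, but the labels do not determine the weight vectors.

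The labels in $\cO$ do not enter \eqref{equ_main}, whatever their size. Suppose that each label is corrupted independently with probability at most $\eta_0\defeq(2e^{4})^{-1/\eta}$. Then the corrupted set satisfies condition 3) with probability at least $1-e^{-2s}$ (see Section \ref{sec_proof_main}). Recovery thus remains exact under a constant rate of salt-and-pepper noise, the case which motivates the absolute loss in \cite{JungTran}.

Unweighted chains and grids have no nontrivial partition with a large margin, and real weight vectors need not be clustered. To cover these cases, consider noiseless labels. Let $\mathcal{R}$ be the infimum of all $\rho$ for which some estimator, efficient or not, achieves
\begin{equation*}
\mathbb{P}\Big\{\sum_{i\in\nodes}\|\west^{(i)}-\wtrue^{(i)}\|\le\rho\,\|\wtrue\|_{\TV}\Big\}\ge0.95
\end{equation*}
for every fixed graph signal $\wtrue$.

\begin{theorem}
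\label{thm_minimax}
Under \eqref{equ_sizes}, for every graph and training set,
\begin{equation}
\label{equ_minimax}
\tfrac12\sqrt{\delta}\;\Gamma_{(1-\delta)p}\ \le\ \mathcal{R}\ \le\ C'\alpha\,\Gamma_k ,
\end{equation}
where $C'$ depends only on $\delta$ and $\kappa$. The upper bound is attained by \eqref{equ_pooled} with the $\lambda$ of Theorem \ref{thm_main}.
\end{theorem}

For $n\le e^{p}$, the two sides of \eqref{equ_minimax} evaluate the same cut quantity just below and just above $p$ labels. For example, let all nodes be labeled and $\max\{4,\log n\}\le p\le n/6$. Then $\mathcal{R}$ is of order $p$ on a chain and of order $\sqrt{p}$ on a square grid, with no logarithmic gap. We do not know whether the factor $\alpha$ in \eqref{equ_minimax} is needed on general graphs.

\section{Lower Bounds on the Margin}
\label{sec_lower}

We now test Theorem \ref{thm_main} against two families of graphs. In both, every node is labeled and there is no noise.

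{\bf Two-Cluster Graph.} The first example is a dense version of the synthetic dataset in \cite{JungTran}. It shows that the factor $\sqrt{p}$ appearing there is a real limitation of \eqref{equ_nlasso}.

\begin{proposition}
\label{prop_nlasso}
Let $k\ge1$ and $1\le L<\sqrt{p}/4$. There is a graph with two clusters, resolved with redundancy $k$ and margin $L$, such that the following holds. For any features, some clustered $\wtrue$ fails to minimize \eqref{equ_nlasso} for every $\lambda>0$.
\end{proposition}

{\bf Hypercube.} One might hope to remove the remaining logarithm by better pools, new edges, or other losses and penalties. To cover all of these, we call the minimization of
\begin{equation}
\label{equ_pairwise}
\sum_{i,j}\varphi_{ij}\big(y^{(j)}-\ip{\vx^{(j)}}{\vw^{(i)}}\big)+\sum_{i\ne j}\psi_{ij}\big(\vw^{(i)}-\vw^{(j)}\big)
\end{equation}
a \emph{pairwise convex program}. The functions $\varphi_{ij}$ and $\psi_{ij}$ are convex and nonnegative, vanish at zero, and grow at most polynomially. They may depend in any way on the graph and on all features, but not on the labels. This class contains \eqref{equ_nlasso}, \eqref{equ_pooled} and Laplacian regularization.

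\begin{theorem}
\label{thm_lower}
For every $a\ge1$ there is $c>0$ such that the following holds for all sufficiently large $p$. Let $\graph$ be the unweighted hypercube of dimension $\lceil2a\log_2p\rceil$, with standard Gaussian features. With probability at least $1-1/p$, for every pairwise convex program there are a partition, resolved with redundancy $\lfloor p^{a}\rfloor$ and margin $c\log p$, and a signal $\wtrue$ clustered according to it, such that $\wtrue$ is not the unique minimizer of \eqref{equ_pairwise}.
\end{theorem}

By Theorems \ref{thm_main} and \ref{thm_lower}, the best margin at which pairwise convex programs recover all clustered signals, on all graphs with $n\le e^{p}$, is of order $\log p$. Polynomially many extra labels do not change this order. A different barrier for convex losses, for a single regression model with few noiseless samples, is proved in \cite{Compton}.

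{\bf Counting the Jumps.} The logarithm is not forced by a lack of information. It disappears if one may search over all partitions.

\begin{proposition}
\label{prop_potts}
Let $\partition$ be resolved with redundancy $p$ and margin $L>2$, on any graph and by any training set. Let any $p$ of the labeled feature vectors be linearly independent, as holds almost surely under \eqref{equ_features}. Then, among all signals that fit the noiseless labels, a clustered $\wtrue$ uniquely minimizes the total weight of the edges with $\vw^{(i)}\ne\vw^{(j)}$.
\end{proposition}

We leave open whether some polynomial-time method outside the class \eqref{equ_pairwise} attains a constant margin on every graph.

\section{Proof of Lemma \ref{lem_flowcut}}

We combine flow duality \cite{LeightonRao} with the random partitions of \cite{CKR}. These partitions give a factor $\log k$ for pieces with $k$ nodes in \cite{Lee}. Here only labeled nodes count, and the scale varies from node to node.

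Consider the polytope of all flows $g$, feasible or not, with $\mu_i(g)=\nu_i$ and $q_{ij}(g)\le\nu_i/k$. It is nonempty because $\graph$ is connected and $k\le m$. Let $g(e)$ be the weight of the paths through $e$. By the minimax theorem,
\begin{equation}
\label{equ_duality}
\min_g\max_e\frac{g(e)}{A_e}=\max_{\ell}\min_g\sum_e\ell_e\,g(e),
\end{equation}
where $\ell$ ranges over the nonnegative edge lengths with $\sum_eA_e\ell_e=1$. We must show that \eqref{equ_duality} is at most $\alpha$. By continuity, it suffices to treat positive lengths.

Fix such lengths and use the shortest path distance in $\graph$. Let $r_i$ be the distance from $i$ to its $k$th nearest labeled node, where $i$ itself counts if it is labeled. Then $|r_i-r_j|\le\ell_e$ for $e=\{i,j\}$. Sending $\nu_i/k$ to each of the $k$ nearest labeled nodes bounds the inner minimum in \eqref{equ_duality} by $\sum_i\nu_ir_i$.

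For $t>0$ let $\nodes_t\defeq\{i:\ r_i/2\le t<r_i\}$. Then
\begin{equation}
\label{equ_layers}
\int_0^\infty\!\nu(\nodes_t)\,dt=\frac12\sum_i\nu_ir_i,\qquad\int_0^\infty\!\cut(\nodes_t)\,dt\le\frac32 .
\end{equation}
The second bound holds since the intervals $[r_i/2,r_i)$ at the two ends of $e$ differ in a set of measure at most $3\ell_e/2$. Also, the closed ball of radius $t$ around any node of $\nodes_t$ is light.

We partition $\nodes_t$ at random. Draw $\rho$ uniformly from $(0,t)$ and, independently, a uniformly random order of the \emph{centers} $\train\cap\nodes_t$. Assign each node of $\nodes_t$ to the first center within distance $\rho$. The unassigned nodes form one further part, which contains no labeled node. All parts are therefore light.

Let $e$ be an edge with both ends in $\nodes_t$. Fewer than $2k$ centers lie within distance $t$ of an end of $e$. List them by increasing distance from the nearer end. The ends are separated only if the first center in the random order that reaches an end reaches exactly one end. For this to be the $l$th center of the list, $\rho$ must lie in an interval of length at most $\ell_e$, and this center must precede the $l-1$ centers listed before it. The ends are thus separated with probability at most $H\ell_e/t$, where $H\defeq1+\log(2k)$.

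We apply the hypothesis to each part, sum over the parts and take expectations. This gives
\begin{equation*}
\nu(\nodes_t)\le\cut(\nodes_t)+\frac{2H}{t}\sum_{e\subseteq\nodes_t}A_e\ell_e .
\end{equation*}
Integrating over $t$, with \eqref{equ_layers} and $\int_{r/2}^{r}dt/t=\log2$, yields
\begin{equation*}
\sum_i\nu_ir_i\le3+4H\log2\le6+3\log(2k).
\end{equation*}

Now suppose that $\graph$ has no $K_h$ minor. By \cite{KPR,Abraham}, there is $H_h$, depending only on $h$, with the following property. For all positive edge lengths and all $t>0$, some random partition of $\nodes$ has parts of diameter at most $t$, measured in $\graph$, and separates the ends of each edge $e$ with probability at most $H_h\ell_e/t$. The intersections of these parts with $\nodes_t$ are light. The argument above then applies with $H_h$ in place of $H$. \hfill$\square$

\section{Proof of Theorem \ref{thm_main}}
\label{sec_proof_main}

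The first lemma takes over the role of the NCC. It shows that the supplies $\mu_i$ obtained from \eqref{equ_lp} dominate every routable vector, up to a TV term.

\begin{lemma}
\label{lem_exchange}
If $k>s$ and $\nu$ is $k$-routable, then every graph signal $\vw$ satisfies
\begin{equation}
\label{equ_exchange}
\Big(1-\frac sk\Big)\sum_i\nu_i\|\vw^{(i)}\|\le\sum_i\mu_i\|\vw^{(i)}\|+2\|\vw\|_{\TV}.
\end{equation}
\end{lemma}

\begin{proof}
Let $g$ route $\nu$, so that $\Phi_i(g)\ge(1-s/k)\nu_i$. Fix $\cS\subseteq\nodes$. Form a flow $f'$ from the paths of $g$ that lie entirely inside $\cS$ and the paths of $f$ that lie entirely outside $\cS$. The two families use disjoint sets of edges, so $f'$ is feasible.

The paths of $g$ that start in $\cS$ and leave it have total weight at most $\cut(\cS)$. So do the paths of $f$ that start outside $\cS$ and enter it. Deleting paths lowers $\Phi_i$ by at most their weight, because it cannot raise $\max_jq_{ij}$. Since $f$ is optimal,
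\begin{align*}
\sum_i\Phi_i(f)&\ge\sum_i\Phi_i(f')\\
&\ge\sum_{i\in\cS}\Phi_i(g)+\sum_{i\notin\cS}\Phi_i(f)-2\cut(\cS).
\end{align*}
With $\Phi_i(f)\le\mu_i$, this gives $(1-s/k)\nu(\cS)\le\mu(\cS)+2\cut(\cS)$. Apply this to $\cS=\{i:\|\vw^{(i)}\|>t\}$ and integrate over $t>0$. The integral of $\cut(\cS)$ is the TV of the scalar signal $\|\vw^{(i)}\|$, which is at most $\|\vw\|_{\TV}$.
\end{proof}

The second lemma is the only place where the distribution of the features enters. Its proof is a standard volume argument (cf.\ \cite{Szarek}).

\begin{lemma}
\label{lem_pools}
Let $C_0\defeq6\kappa$. There is $c_0\in(0,1]$, depending only on $\delta$ and $\kappa$, such that under \eqref{equ_sizes}, with probability at least $1-2e^{-2s}$,
\begin{align}
\sum_jq_{ij}\,|\ip{\vx^{(j)}}{\vv}|&\ge c_0\,\mu_i\|\vv\|,\label{equ_pool_low}\\
\sum_jq_{ij}\,\ip{\vx^{(j)}}{\vv}^{2}&\le C_0^{2}\,\mu_i\|\vv\|^{2}\label{equ_pool_up}
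\end{align}
for all $i\in\nodes$ and all $\vv\in\mathbb{R}^{p}$.
\end{lemma}

\begin{proof}
Let $\mu_i>0$. By \eqref{equ_spread}, $(q_{ij}/\mu_i)_j$ is a probability vector with entries at most $1/s$. The vertices of this polytope are the uniform distributions on $s$-element subsets of $\train$. By Carath\'eodory's theorem, the vector is a mixture of at most $m$ of them. It therefore suffices to treat the uniform weights on at most $n^{2}\le e^{2s}$ fixed sets $\cJ$ of size $s$, with failure probability $2e^{-4s}$ for each.

Let $\mathbf{X}$ be the $s\times p$ matrix of the features in $\cJ$. For a fixed unit vector $\vv$, Markov's inequality and \eqref{equ_features} give $\mathbb{P}\{\|\mathbf{X}\vv\|^{2}>7\kappa^{2}s\}\le2^{s}e^{-7s}$. The unit sphere has a $1/2$-net of size at most $5^{p}\le5^{s}$. Hence $\|\mathbf{X}\|\le2\kappa\sqrt{7s}\le C_0\sqrt{s}$, except with probability $10^{s}e^{-7s}\le e^{-4s}$.

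Next, let $0<t\le1$. The vector $\mathbf{X}\vv$ has a density bounded by $\kappa^{s}$, and the $\ell_1$ ball of radius $ts$ in $\mathbb{R}^{s}$ has volume $(2ts)^{s}/s!\le(2et)^{s}$. The unit sphere has a net of mesh $t/(2C_0)$ and size at most $(5C_0/t)^{p}$. The probability that $\|\mathbf{X}\vv\|_1\le ts$ at some point of this net is at most
\begin{equation*}
\big[2e\kappa t\,(5C_0/t)^{1/(1+\delta)}\big]^{s}.
\end{equation*}
The bracket tends to zero with $t$. We fix $t=t(\delta,\kappa)$ so that it is at most $e^{-4}$. Outside the two exceptional events, the map $\vv\mapsto\|\mathbf{X}\vv\|_1/s$ is $C_0$-Lipschitz and exceeds $t$ on the net. It is then at least $c_0\defeq t/2$ on the whole sphere.
\end{proof}

The same sets $\cJ$ justify the claim on random outliers made after Theorem \ref{thm_main}. Each of them contains more than $\eta s$ corrupted labels with probability at most $2^{s}\eta_0^{\eta s}=e^{-4s}$, and there are at most $e^{2s}$ sets.

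We now assume \eqref{equ_pool_low} and \eqref{equ_pool_up}. The rest of the proof is deterministic. Put
\begin{equation*}
C_1\defeq\frac{2C_0^{2}}{c_0},\quad\lambda\defeq2C_1,\quad\eta\defeq\frac{c_0}{4C_1},\quad L_0\defeq\frac{96\,C_1}{\delta c_0}.
\end{equation*}
If $\partition$ is resolved with margin $L\ge L_0\alpha$, then $L_0\alpha\,b(\cS)\le\cut(\cS)$ for every light $\cS$. By Lemma \ref{lem_flowcut}, $L_0b$ is $k$-routable, and we use only this property. For later use, we let $\wtrue$ be an arbitrary signal until the last step. Write $\werr\defeq\west-\wtrue$ and
\begin{equation*}
U\defeq\sum_i\mu_i\|\werr^{(i)}\|,\quad T\defeq\|\werr\|_{\inner},\quad B\defeq\sum_ib_i\|\werr^{(i)}\| .
\end{equation*}
The triangle inequality gives $\|\werr\|_{\bound}\le B$, so $\|\werr\|_{\TV}\le T+B$.

{\bf Bad paths.} Call a path of $f$ \emph{bad} if it contains a boundary edge or ends in $\cO$. Let $q'_{ij}$ be the weight of the bad paths from $i$ to $j$, and $\beta_i\defeq\sum_jq'_{ij}$. We claim that
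\begin{equation}
\label{equ_bad}
\sum_i\beta_i\|\werr^{(i)}\|\le\eta U+T+B .
\end{equation}
The paths ending in $\cO$ contribute at most $\eta U$. Consider a path from $i$ that contains a boundary edge, and let $u$ be the node at which it enters its first such edge. Then $\|\werr^{(i)}\|$ is at most $\|\werr^{(u)}\|$ plus the sum of the norms of the increments of $\werr$ along the path from $i$ to $u$. All edges of this segment lie in $\inner$. By feasibility, the increments contribute at most $T$ in total, and the paths with a given $u$ have weight at most $b_u$. This proves \eqref{equ_bad}.

{\bf Change of the loss.} Let $E(\vw)$ be the first sum in \eqref{equ_pooled}, and define
\begin{equation}
\label{equ_residual}
R\defeq\sum_{i,j}(q_{ij}-q'_{ij})\big|y^{(j)}-\ip{\vx^{(j)}}{\wtrue^{(i)}}\big| .
\end{equation}
As in $\ell_1$ decoding \cite{CandesTao}, we use $|r-z|-|r|\ge-|z|$ on the bad paths and $|r-z|-|r|\ge|z|-2|r|$ on the others. This gives
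\begin{equation*}
E(\west)-E(\wtrue)\ge\sum_{i,j}(q_{ij}-2q'_{ij})\,|\ip{\vx^{(j)}}{\werr^{(i)}}|-2R .
\end{equation*}
By the Cauchy--Schwarz inequality and \eqref{equ_pool_up},
\begin{align*}
2\sum_jq'_{ij}|\ip{\vx^{(j)}}{\vv}|&\le2C_0\sqrt{\beta_i\mu_i}\,\|\vv\|\\
&\le(c_0\mu_i/2+C_1\beta_i)\|\vv\| .
\end{align*}
Together with \eqref{equ_pool_low}, \eqref{equ_bad} and $C_1\eta=c_0/4$, we obtain
\begin{equation}
\label{equ_loss}
E(\west)-E(\wtrue)\ge\frac{c_0}{4}U-C_1(T+B)-2R .
\end{equation}

{\bf Change of the TV.} Treating $\inner$ and $\bound$ separately,
\begin{equation*}
\|\west\|_{\TV}-\|\wtrue\|_{\TV}\ge T-2\|\wtrue\|_{\inner}-B .
\end{equation*}
Since $\west$ solves \eqref{equ_pooled} with $\lambda=2C_1$, this and \eqref{equ_loss} imply
\begin{equation}
\label{equ_basic}
\frac{c_0}{4}U+C_1T-3C_1B\le2R+4C_1\|\wtrue\|_{\inner}.
\end{equation}

{\bf The boundary term.} By \eqref{equ_sizes}, $1-s/k\ge\delta/2$. Lemma \ref{lem_exchange} with $\nu=L_0b$ gives $\delta L_0B/2\le U+2T+2B$. Since $\delta L_0\ge8$,
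\begin{equation}
\label{equ_boundary}
B\le\frac{4(U+2T)}{\delta L_0}=\frac{c_0}{24\,C_1}(U+2T).
\end{equation}
Inserting \eqref{equ_boundary} into \eqref{equ_basic}, and using $c_0\le1\le C_1$,
\begin{equation*}
\frac{c_0}{8}U+\frac{C_1}{2}T\le2R+4C_1\|\wtrue\|_{\inner}.
\end{equation*}
Thus $U$, $T$ and $B$ are each at most a constant times $R+\|\wtrue\|_{\inner}$.

By \eqref{equ_gamma} and Lemma \ref{lem_flowcut}, the constant vector $\nu_i=1/(\alpha\Gamma_k)$ is $k$-routable. Applying Lemma \ref{lem_exchange} to it, we arrive at
\begin{equation}
\label{equ_general}
\|\werr\|_{\TV}+\frac{1}{\alpha\Gamma_k}\sum_i\|\werr^{(i)}\|\le C\big(R+\|\wtrue\|_{\inner}\big),
\end{equation}
with $C$ depending only on $\delta$ and $\kappa$.

{\bf Clustered signals.} Finally, let $\wtrue$ be clustered according to $\partition$, so that $\|\wtrue\|_{\inner}=0$. A path that is not bad stays in one cluster and ends outside $\cO$. Hence
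\begin{equation*}
R\le\sum_{j\in\train\setminus\cO}|\varepsilon^{(j)}|\sum_iq_{ij}.
\end{equation*}
By \eqref{equ_spread} and $s\ge2$, we have $q_{jj}\le\sum_{i\ne j}q_{ji}$. So $\sum_iq_{ij}$ is at most the weight of the paths with at least one edge that start or end at $j$. By feasibility, this is at most $d_j$, and \eqref{equ_main} follows from \eqref{equ_general}. \hfill$\square$

\section{Proof of Theorem \ref{thm_minimax}}

For the upper bound, apply \eqref{equ_general} with $\partition=\{\nodes\}$ and $\cO=\emptyset$. Then $b=0$ is routable and no path is bad. By Jensen's inequality and \eqref{equ_features}, $\E|\ip{\vx^{(j)}}{\vv}|\le\kappa\|\vv\|$. The triangle inequality along each path, together with feasibility, gives
\begin{equation*}
\E R\le\kappa\sum_{i,j}q_{ij}\|\wtrue^{(j)}-\wtrue^{(i)}\|\le\kappa\|\wtrue\|_{\TV}.
\end{equation*}
So $R\le100\kappa\|\wtrue\|_{\TV}$ with probability at least $0.99$. The total failure probability is at most $0.01+2e^{-4}<0.05$.

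For the lower bound, we may assume $\Gamma_{(1-\delta)p}>0$. Let $\cS$ attain this maximum. Take $\wtrue=\vv\,\mathcal{I}_{\cS}$, where $\vv$ is uniform on the unit sphere and independent of the features. Then $\|\wtrue\|_{\TV}=\cut(\cS)$.

Condition on the features, and let $\mathbf{P}$ project onto the orthogonal complement of $\{\vx^{(j)}:j\in\cS\cap\train\}$. Its rank is $r>\delta p$. The reflection $\vv\mapsto\vv-2\mathbf{P}\vv$ preserves the distribution of $\vv$, all labels, and $Z\defeq\|\mathbf{P}\vv\|^{2}$. For at least one of two reflected vectors, any estimate has $\sum_i\|\west^{(i)}-\wtrue^{(i)}\|\ge|\cS|\sqrt{Z}$.

We have $\E Z=r/p$ and $\E Z^{2}=r(r+2)/(p(p+2))\le3(\E Z)^{2}$. The Paley--Zygmund inequality gives $\mathbb{P}\{Z\ge\delta/4\}\ge3/16$. Every estimator therefore has error at least $\sqrt{\delta}\,|\cS|/2$ with probability at least $3/32>0.05$. By averaging, the same holds for some fixed $\vv$. \hfill$\square$

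\section{Proof of Theorem \ref{thm_lower}}

We construct a random clustered signal $\wtrue$ and a competitor $\vw$. On average, the competitor does at least as well in every single term of \eqref{equ_pairwise}.

{\bf The partition.} Let $D\defeq\lceil2a\log_2p\rceil$ and $\nodes=\{0,1\}^{D}$. Fix an integer $r\ge4$, depending only on $a$, such that the binary entropy satisfies $H_2(2/r)\le1/(12a)$. Draw $r$ coordinates independently and uniformly. The clusters are the subcubes obtained by fixing the values of these coordinates, so $b_i\le r$.

The edge-isoperimetric inequality \cite{Harper} states that $\cut(\cS)\ge|\cS|(D-\log_2|\cS|)$. For $|\cS|\le p^{a}$ it yields
\begin{equation*}
\|\mathcal{I}_{\cS}\|_{\inner}\ge|\cS|D/2-b(\cS)\ge\big(D/(2r)-1\big)\,b(\cS).
\end{equation*}
Every such partition is thus resolved with redundancy $\lfloor p^{a}\rfloor$ and margin $c\log p$, for a suitable $c=c(a)$ and large $p$.

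Let $\sigma_{ij}$ be the probability that $i$ and $j$ lie in different clusters. These numbers satisfy the triangle inequality. At Hamming distance $\Delta$ we have $\sigma_{ij}=1-(1-\Delta/D)^{r}$, so $\sigma_{ij}\ge1/D$ for $i\ne j$. Define
\begin{equation*}
\theta_{ij}\defeq\big(1-\tfrac54\sigma_{ij}\big)_{+},\qquad\cB_i\defeq\{j:\theta_{ij}>0\}.
\end{equation*}
Then $\theta_{ii}=1$ and, for all $i,j,l$,
\begin{equation}
\label{equ_theta}
1-\theta_{ij}\le\tfrac54\sigma_{ij},\qquad|\theta_{il}-\theta_{jl}|\le\tfrac54\sigma_{ij}.
\end{equation}
If $j\in\cB_i$, then $e^{-r\Delta/D}>1/5$, and hence $\Delta<2D/r$. Since $D\le3a\log_2p$, it follows that $|\cB_i|\le2^{DH_2(2/r)}\le p^{1/4}$.

{\bf The features.} Put $\vu_j\defeq\vx^{(j)}/\sqrt{p}$. We use Bernstein's inequality and a union bound over the $n^{2}\le4p^{4a}$ pairs. With probability at least $1-1/p$, each entry of the Gram matrix of the $\vu_j$ is within $C_a\sqrt{\log p/p}$ of the corresponding entry of the identity. Fix such features, and set $\zeta\defeq2C_ap^{-1/4}\sqrt{\log p}$.

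Let $\mU_{\cJ}$ have the columns $\vu_j$, $j\in\cJ$. Bounding row sums gives
\begin{equation}
\label{equ_gram}
\|\mU_{\cJ}^{T}\mU_{\cJ}-\mathbf{I}\|\le\zeta\qquad\text{whenever }|\cJ|\le2p^{1/4}.
\end{equation}
Note that $\zeta D\to0$, so $\zeta=o(\sigma_{ij})$ uniformly over $i\ne j$. Now fix any pairwise convex program.

{\bf The two signals.} Let $\wtrue$ take independent $\mathcal{N}(\mathbf{0},\mathbf{I})$ values on the clusters, and put $z_j\defeq y^{(j)}/\sqrt{p}=\ip{\vu_j}{\wtrue^{(j)}}$. Given the partition, $\vz_{\cJ}=(z_j)_{j\in\cJ}$ is a centered Gaussian vector. Its covariance is $\mU_{\cJ}^{T}\mU_{\cJ}$ with some off-diagonal entries set to zero. For $|\cJ|\le2p^{1/4}$, the same row sum bound shows that this covariance has norm at most $1+\zeta$.

The competitor is
\begin{equation*}
\vw^{(i)}\defeq\mU_{\cB_i}\big(\mU_{\cB_i}^{T}\mU_{\cB_i}\big)^{-1}(\theta_{il}z_l)_{l\in\cB_i}.
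\end{equation*}
It satisfies $\ip{\vu_i}{\vw^{(i)}}=z_i$. The terms $\varphi_{ii}$ in \eqref{equ_pairwise} therefore vanish for both $\vw$ and $\wtrue$. Moreover, $\vw\ne\wtrue$ almost surely, since $\vw^{(i)}$ lies in a fixed proper subspace.

Fix $i\ne j$. Let $\cJ\defeq\cB_i\cup\cB_j$ and $\boldsymbol{\Theta}_i\defeq\mathrm{diag}(\theta_{il})_{l\in\cJ}$. By \eqref{equ_gram},
\begin{equation*}
\vw^{(i)}=(\mU_{\cJ}\boldsymbol{\Theta}_i+\mathbf{E}_i)\vz_{\cJ}\quad\text{with}\quad\|\mathbf{E}_i\|=O(\zeta),
\end{equation*}
and likewise for $j$. The matrices here depend only on the features. Using \eqref{equ_gram} once more,
\begin{align*}
\vw^{(i)}-\vw^{(j)}&=\big(\mU_{\cJ}(\boldsymbol{\Theta}_i-\boldsymbol{\Theta}_j)+\mathbf{E}_i-\mathbf{E}_j\big)\vz_{\cJ},\\
z_j-\ip{\vu_j}{\vw^{(i)}}&=(1-\theta_{ij})z_j+\ip{\mathbf{h}}{\vz_{\cJ}},
\end{align*}
for a fixed vector $\mathbf{h}$ with $\|\mathbf{h}\|=O(\zeta)$. Given any partition, both expressions are centered Gaussian. By \eqref{equ_theta}, their standard deviation in any direction is at most
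\begin{equation}
\label{equ_sd}
\tfrac54\sigma_{ij}+O(\zeta)\le1.26\,\sigma_{ij}
\end{equation}
for large $p$.

For $\wtrue$, the two corresponding expressions vanish when $i$ and $j$ share a cluster. Otherwise, which has probability $\sigma_{ij}$, they are distributed as $\mathcal{N}(\mathbf{0},2\mathbf{I})$ and $\mathcal{N}(0,2\|\vu_j\|^{2})$. Their standard deviation in any direction is then at least $1.4$.

{\bf Comparison.} Let $\mathbf{g}'$ and $\mathbf{g}$ be centered Gaussian vectors with $\mathrm{Cov}(\mathbf{g}')\preceq t^{2}\,\mathrm{Cov}(\mathbf{g})$, where $0\le t\le1$. Then $t\mathbf{g}$ is distributed as $\mathbf{g}'$ plus an independent centered vector. For any convex $\psi$ with $\psi(\mathbf{0})=0$, Jensen's inequality gives
\begin{equation*}
\E\psi(\mathbf{g}')\le\E\psi(t\mathbf{g})\le t\,\E\psi(\mathbf{g}).
\end{equation*}
We apply this to each term of \eqref{equ_pairwise} with $i\ne j$. Here $\mathbf{g}'$ is its argument at $\vw$, given the partition, and $\mathbf{g}$ is its argument at $\wtrue$, given that $i$ and $j$ are separated. By \eqref{equ_sd}, we may take $t=0.9\,\sigma_{ij}$.

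The expectation of the term at $\wtrue$ is $\sigma_{ij}\E\psi(\mathbf{g})$, which is finite by polynomial growth. Its expectation at $\vw$ is at most $0.9$ times this value. Summing over all terms, we see that with positive probability the objective at $\vw$ does not exceed the objective at $\wtrue$. Since $\vw\ne\wtrue$ almost surely, the theorem follows. \hfill$\square$

\section{Proofs of Propositions \ref{prop_nlasso} and \ref{prop_potts}}

\begin{proof}[Proof of Proposition \ref{prop_nlasso}]
Take two cliques of $N\ge2k$ nodes with unit weights. Join each pair of nodes from different cliques by an edge of weight $1/(2L)$. Then $b_i=N/(2L)$ and $d_i\le2N$. Each node of a light set has at least $N/2$ neighbors in its clique outside that set, so \eqref{equ_resolve} holds.

Let $\wtrue$ equal $\vv$ on one clique and $-\vv$ on the other, where $\|\vv\|=1$. Then $\|\wtrue\|_{\TV}=N^{2}/L$. Let $\vw^{(i)}$ be the projection of $\wtrue^{(i)}$ onto the span of $\vx^{(i)}$. This signal fits all labels. For $\vv$ uniform on the sphere,
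\begin{equation*}
\E\|\vw\|_{\TV}\le\sum_id_i\,\E\|\vw^{(i)}\|\le4N^{2}/\sqrt{p}<N^{2}/L .
\end{equation*}
Hence $\|\vw\|_{\TV}<\|\wtrue\|_{\TV}$ for some $\vv$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop_potts}]
Let $\vw\ne\wtrue$ fit all labels. Let $\cS_1,\ldots,\cS_r$ be the level sets of the nonzero values of $\vw-\wtrue$. Each such value is orthogonal to all labeled features in its level set, so each $\cS_l$ has fewer than $p$ labels.

Every edge of $\inner$ that leaves some $\cS_l$ is a jump of $\vw$ but not of $\wtrue$, and it leaves at most two of these sets. A jump of $\wtrue$ can disappear only on a boundary edge that touches some $\cS_l$. Passing from $\wtrue$ to $\vw$ therefore increases the weight of the jumps by at least
\begin{equation*}
\sum_{l=1}^{r}\Big(\tfrac12\|\mathcal{I}_{\cS_l}\|_{\inner}-b(\cS_l)\Big).
\end{equation*}
If $b(\cS_l)>0$, the $l$th term is positive because $L>2$. If $b(\cS_l)=0$, it equals $\cut(\cS_l)/2$, which is positive because $\graph$ is connected and $\cS_l\ne\nodes$.
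\end{proof}

\end{document}
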